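# Large-scale Bundle Size Pricing with Heterogeneous Customers: A Vanishing Optimality Gap in Regular Markets

Claude

*Autonomous unpublished manuscript*

Under bundle size pricing (BSP), a customer's payment depends only on how many products he takes. Existing large-scale guarantees for BSP allow a loss that grows with the number of products $N$. We show that, in regular markets with a continuum of customer types, the *total* loss goes to zero. Valuations are additive, bounded, and i.i.d. given a private one-dimensional type. We assume that the model is smooth, that its limit needs no ironing, and that the lowest types are not served. With identical marginal costs, an explicit BSP policy earns within $O(\log^2 N/N)$ of every incentive compatible mechanism, lotteries included, while profit is of order $N$. Any mechanism that earns as much must agree with this policy on all but $O(\log N)$ products in expectation. If the highest type values every product above cost, both conclusions survive small smooth multi-dimensional perturbations of the types. With a fixed number of product clusters that differ in costs and valuations, we determine the optimal profit up to $o(1)$ and show that a joint price list for the cluster sizes attains it.

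## 1. Introduction

Many firms let customers assemble their own bundles and charge by the count. Television providers sell any ten channels from a list, city passes cover any five attractions, and game stores discount the fourth and fifth title. This practice is known as *bundle size pricing* (BSP). It uses $N$ prices, whereas mixed bundling uses $2^N-1$ and the optimal mechanism may use infinitely many lotteries. A firm that adopts it would like to know what it gives up.

The numerical evidence says that it gives up very little. With at most five products, Chu et al. (2011) find that BSP earns about 98% of the mixed bundling profit on average. Abdallah et al. (2017) offer an explanation based on the law of large numbers. If all customers draw their valuations from one distribution and marginal costs are equal, then customers look alike when $N$ is large, and one bundle size extracts almost all of the surplus.

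This explanation has two limits. First, the convergence is slow: their estimate of the shortfall from perfect price discrimination, at zero cost, is of order $\sqrt{N\log N}$. Second, customers differ in ways that do not average out, since some simply like the whole catalogue more. No mechanism then approaches perfect price discrimination. The relevant benchmark becomes the optimal mechanism for $N$ correlated valuations, which is unknown.

In this paper, we compare BSP with that benchmark directly. Each customer has a private type drawn from a continuum, and his valuations are independent given the type. Throughout, we require smooth bounded valuations, a limit problem that needs no ironing, and the exclusion of the lowest types (Assumption 1). Within this class, we make three contributions.

First, with identical marginal costs, we give an explicit price list whose expected profit is within $O(\log^2N/N)$ of that of any mechanism (Theorem 1). This is the loss over the whole catalogue, so the relative loss is $O(\log^2N/N^2)$. The theorem also describes optimal mechanisms: they allocate as BSP does, except on $O(\log N)$ products in expectation. Up to the same vanishing error, the optimal profit is a sum of $N$ single-product monopoly profits, one for each order statistic (Corollary 1).

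Second, we show that customers need not be exactly ordered. If the highest type values every product above cost, we may add finitely many further latent characteristics that change the shape of a customer's demand. Their effect must be smooth and small, but it does not have to shrink with $N$ (Theorem 2).

Third, we allow a fixed number of clusters with different costs and valuation distributions. The optimal profit is then $N\Pi-\Gamma+o(1)$, where $\Pi$ is explicit and $\Gamma$ is the integral of the value of a small semidefinite program. A price list that depends only on the number of products taken from each cluster attains this value. Pricing the clusters separately can lose a further constant (Theorem 3).

## 2. Related Literature

The large-scale approach to bundling is due to Armstrong (1999) and Bakos and Brynjolfsson (1999). Armstrong also studies tastes with a common factor, using menus of two-part tariffs. Abdallah et al. (2017) brought this approach to BSP and introduced clustered BSP. Their Theorem 5 is the closest predecessor of our work. It treats two ordered customer types and attains the second-degree price discrimination profit within a factor $1-o(1)$. Frick et al. (2024) compare pure bundling with the optimal mechanism in a different limit, where the seller's information becomes precise.

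A second line of work proves constant-factor guarantees for simple mechanisms, both for independent valuations (Babaioff et al. 2020) and for valuations with a common base value (Bateni et al. 2015). A third proves that BSP is exactly optimal for particular distributions. Giannakopoulos and Koutsoupias (2018) do so for up to six i.i.d. uniform valuations, and Basford and Condorelli (2026) for any number. Chen (2026) does so under conditions on the conditional hazard rates and the supports of the gaps between ranked valuations. On the other hand, Lahr et al. (2026) show that exactly optimal menus are generically infinite. We know of no earlier result showing that the additive loss of BSP vanishes over a nonparametric class of latent type models.

Several of our tools are borrowed. The limit problem is that of Maskin and Riley (1984), and pricing each increment separately is the demand profile method (Wilson 1993). The virtual value $\psi$ below appears in sequential screening (Courty and Li 2000, Eső and Szentes 2007). Bounding profit by a vector field of virtual values follows Rochet and Choné (1998), Haghpanah and Hartline (2014), Cai et al. (2016), and Daskalakis et al. (2017). Splitting a type space into one-dimensional paths is used by Haghpanah and Hartline (2021), and we build our paths by the flow method of Moser (1965). Our main technical contribution is a correction of the virtual values that cancels the sampling noise in the customer's valuations.

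## 3. Bundle Size Pricing with a Continuum of Customer Types

### 3.1. The Model and Its Limit

A risk-neutral firm sells $N$ products, each with marginal cost $c\ge0$. The market size only scales profit, so we consider one customer. His type $\theta$ is normalized to be uniform on $[0,1]$. Given $\theta$, his valuations are i.i.d. with distribution $F_\theta$. We write
$$X_n=v(U_n,\theta),\qquad v(r,\theta)=F_\theta^{-1}(1-r),$$
where $U_1,\dots,U_N$ are i.i.d. uniform on $[0,1]$ and independent of $\theta$. He is risk-neutral and his valuations are additive. We denote by $Y_1\ge\dots\ge Y_N$ the sorted valuations.

A *mechanism* $\mathcal M$ consists of measurable allocation probabilities $a(x)\in[0,1]^N$ and payments $p(x)$ that are incentive compatible and individually rational. Any menu defines these on all of $\mathbb R^N$. The surplus $u(x)=a(x)\cdot x-p(x)$ is convex and non-negative, with $\nabla u=a$ almost everywhere (Rochet 1987). Let $\pi(\mathcal M)$ be the expected profit and $\mathrm{OPT}_N$ its supremum over all mechanisms. Under a BSP price list $\mathcal P$, the customer takes his $k$ best products, where $k$ maximizes $Y_1+\dots+Y_k-\mathcal P(k)$.

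Using subscripts for partial derivatives, define the virtual value
$$\psi(r,\theta)=v(r,\theta)-c-(1-\theta)v_\theta(r,\theta).$$

**Assumption 1 (Regular Market).**

(i) The function $v\ge0$ is smooth on $[0,1]^2$, and $v_r<0<v_\theta$.

(ii) At every zero of $\psi$, we have $\psi_r<0<\psi_\theta$.

(iii) We have $\psi(0,0)<0<\psi(0,1)$ and $v(1,1)\ne c$.

Part (ii) rules out ironing. Part (iii) says that the limit problem excludes the lowest type and serves the highest, and it removes one borderline case. For examples, let $G$ and the i.i.d. $Z_n$ be independent, with smooth positive densities on compact intervals of positive numbers. Suppose that the Myerson virtual value of $G$ has a positive derivative. Then (i) and (ii) hold for $X_n=G+Z_n$ and, when $c>0$, for $X_n=GZ_n$.

By (ii) and (iii), the zeros of $\psi$ form a smooth curve $\theta=\vartheta(r)$, $0\le r\le\bar t$, with $\vartheta'>0$. Let $\theta_0=\vartheta(0)>0$ and $\theta_1=\vartheta(\bar t)$. We call the market *saturated* if $v(1,1)>c$, in which case $\bar t=1$ and $\theta_1<1$. Otherwise, $\bar t<1$ and $\theta_1=1$.

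Let $t(\theta)$ be the inverse of $\vartheta$, extended by $0$ below $\theta_0$ and by $1$ above $\theta_1$. This is the fraction of the catalogue that type $\theta$ buys in the limit. By (ii) and compactness, there is $c_*>0$ such that
$$\operatorname{sgn}(t(\theta)-r)\,\psi(r,\theta)\ge c_*|r-t(\theta)|.\tag{1}$$
Integrating the customer's surplus by parts in $\theta$ gives
$$\pi(\mathcal M)=\mathbb E\sum_na_n(X)\psi(U_n,\theta)-\mathbb E[u(X)\mid\theta=0].\tag{2}$$
Hence $\mathrm{OPT}_N\le N\Pi$, where $\Pi=\mathbb E[\psi(U_1,\theta)^+]$.

### 3.2. The Price List

In a saturated market, set $\sigma=0$ and $\vartheta_N=\vartheta$. An unsaturated market needs a small correction at the largest sizes. In that case, extend $\vartheta$ to $[0,1]$, and $v(r,\cdot)$ to $\theta>1$, by their tangent lines. Let $\Phi$ be the standard normal distribution function, and set
$$m=\frac{\Phi'}{\Phi},\qquad\sigma=\frac{|v_r(\bar t,1)|}{v_\theta(\bar t,1)}\sqrt{\frac{\bar t(1-\bar t)}N}.$$
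Define $\vartheta_N(s)$ by
$$\vartheta_N(s)-\frac\sigma2\,m\!\left(\frac{1-\vartheta_N(s)}\sigma\right)=\vartheta(s).\tag{3}$$
Since $-1<m'<0$, this equation has a unique solution. In both cases, the price list is
$$\mathcal P_N(k)=\sum_{i=1}^kq_N(i/N),\qquad q_N(s)=v(s,\vartheta_N(s)).$$
Let $a^*(X)\in\{0,1\}^N$ indicate the products that the customer buys under $\mathcal P_N$. The following is our main result (proofs are in the Appendix).

**Theorem 1.** *Under Assumption 1, there are constants $C,c_*>0$, depending only on $v$ and $c$, such that for every $N\ge2$ and every mechanism $\mathcal M$,*
$$\pi(\mathcal M)\le\pi(\mathcal P_N)+C\,\frac{\log^2N}N-\frac{c_*}N\,\mathbb E\|a(X)-a^*(X)\|_1^2.\tag{4}$$
*In particular, $\mathrm{OPT}_N-\pi(\mathcal P_N)=O(\log^2N/N)$. Moreover, every mechanism that earns at least $\pi(\mathcal P_N)$ satisfies $\mathbb E\|a-a^*\|_1=O(\log N)$.*

The intuition is as follows. By (2), the firm would like to deliver exactly the products with $U_n\le t(\theta)$. Under BSP, it mistakes a customer with unusually good draws for a higher type. It therefore misallocates about $\sqrt N$ products, each with a virtual value of order $1/\sqrt N$, and falls short of $N\Pi$ by a constant. A general mechanism sees all $N$ reports and could estimate $\theta$ more accurately. However, its allocation rule must be a gradient, so its cross derivatives are symmetric. We use this symmetry to replace $\psi$ by other virtual values that give every mechanism the same profit. BSP maximizes the new virtual surplus except on $O(\log N)$ products, each worth $O(\log N/N)$.

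The proof also yields a formula for the optimal profit that makes no reference to the latent type.

**Corollary 1.** *Under Assumption 1,*
$$\mathrm{OPT}_N=\sum_{k=1}^N\max_q\,(q-c)\,\mathbb P(Y_k\ge q)+O\!\left(\frac{\log^2N}N\right).$$

For example, let $X_n=\theta+Z_n$ with $Z_n$ uniform on $[0,1]$, and let $c=1/2$. Then $q_N(s)=5/4-s/2$. The $k$th term in Corollary 1 is $\frac14\big(\frac32-\frac k{N+1}\big)^2$, up to an exponentially small error. Summing gives
$$\mathrm{OPT}_N=\frac{13N}{48}-\frac1{24}+O\!\left(\frac{\log^2N}N\right).$$
A linearly declining marginal price attains this value. Component pricing and pure bundling each earn $12N/48+o(N)$.

## 4. Bundle Size Pricing with Multi-dimensional Customer Types

In Section 3, a higher type has stochastically higher valuations. In practice, customers also differ in other respects, such as the dispersion of their tastes. We now let $\zeta$ be a further private characteristic, uniform on $[0,1]^d$ and independent of $(\theta,U)$. The valuations are
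$$X_n=v(U_n,\theta)+\lambda h(U_n,\theta,\zeta),$$
where $h\ge0$ is any smooth function on $[0,1]^{2+d}$. The demand curves of different customers may now cross, and even the limit problem is multi-dimensional.

**Theorem 2.** *Suppose that $(v,c)$ satisfies Assumption 1 and is saturated. There is $\lambda_0>0$, independent of $N$, with the following property. For each $\lambda\in[0,\lambda_0]$, there is a smooth function $q^\lambda$ such that the price list $\mathcal P_N(k)=\sum_{i\le k}q^\lambda(i/N)$ satisfies (4) for all $N\ge2$ and all mechanisms. The constants depend only on $v$, $c$ and $h$.*

The proof divides the customers into regular one-dimensional markets that all call for the same price list. The firm would therefore gain almost nothing even if it were told to which of these markets a customer belongs.

## 5. Bundle Size Pricing with Heterogeneous Marginal Costs

We return to one-dimensional types and allow a fixed number $J$ of product clusters. Cluster $j$ has $N_j=\alpha_jN$ products, where $\alpha_j$ is a fixed positive integer. Its products have marginal cost $c_j$ and valuations $v_j(U_n,\theta)$, and the type $\theta$ is common to all clusters. We attach the index $j$ to the objects of Section 3. Now (2) gives $\mathrm{OPT}_N\le N\Pi$ with $\Pi=\sum_j\alpha_j\mathbb E[\psi_j^+]$. The limiting marginal price in cluster $j$ is $q_j(s)=v_j(s,\vartheta_j(s))$.

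We say that cluster $j$ is *active* at $\theta$ if $\theta_{0j}<\theta<\theta_{1j}$. Let $y_j(\theta)=\alpha_jt_j(\theta)$. For an active cluster, evaluate the following at $(t_j(\theta),\theta)$:
$$I_j=\partial_\theta v_j,\qquad f_j=\frac{\alpha_j}{|\partial_rv_j|},\qquad\nu_j=\frac{(\partial_rv_j)^2\,t_j(1-t_j)}{\alpha_j},\qquad w_j=\frac{|\partial_r\psi_j|}{\alpha_j}.$$
With all indices ranging over the active clusters, define
$$\Gamma(\theta)=\min\Big\{\frac12\sum_{j,l}w_j\nu_l\big(S_{jl}-f_j1\{j=l\}\big)^2\ :\ S=S^\top\succeq0,\ \ SI=y'(\theta)\Big\}.\tag{5}$$
Set $\Gamma(\theta)=0$ if no cluster is active, and let $\Gamma=\int_0^1\Gamma(\theta)\,d\theta$. The diagonal matrix $S^0=\operatorname{diag}(y_j'/I_j)$ is feasible. Let $\Gamma^0<\infty$ be the integral of the objective at $S^0$.

**Theorem 3.** *Suppose that each $(v_j,c_j)$ satisfies Assumption 1. Then, as $N\to\infty$,*
$$\mathrm{OPT}_N=N\Pi-\Gamma+o(1).$$
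*There are price lists $\mathcal P_N(k_1,\dots,k_J)$, depending only on the number of products taken from each cluster, that earn $\mathrm{OPT}_N-o(1)$.*

*The best price lists of the form $\sum_j\mathcal P_{j,N}(k_j)$ earn $N\Pi-\Gamma^0+o(1)$. We have $\Gamma^0>\Gamma$ whenever, at some type $\theta$, two clusters are active and both have $q_j'(t_j(\theta))<0$.*

The matrix $S$ describes how the quantities purchased respond to sampling noise in the customer's marginal valuations. The firm would like the response to be $\operatorname{diag}(f)$, as it would be at fixed personalized prices. Incentive compatibility forces $S$ to be symmetric and positive semidefinite. It also forces the response to noise to match the response to a change of type, which is the constraint $SI=y'$. Theorem 3 shows that these are the only restrictions at constant order. In particular, a customer who buys more in one cluster should in general face different marginal prices in the others.

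## 6. Conclusion

In regular markets with a continuum of customer types, the total gain from replacing BSP by any other mechanism vanishes as the catalogue grows. With identical costs, the firm needs only to count the products that a customer takes. With several clusters, it needs one count per cluster.

Our analysis has limitations. We do not prove that BSP is exactly optimal or that the rate in Theorem 1 is tight, and we have not evaluated the constants for small $N$. Unbounded valuations, markets in which the lowest type is served, and large multi-dimensional heterogeneity are not covered. Neither is ironing, under which randomization can be useful even in one-dimensional screening (Strausz 2006).

# APPENDIX

The positive constants $C$ and $c_*$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $N$, $\theta$, $U$ or the mechanism. We may take $N$ large, since enlarging $C$ in (4) covers the remaining values. We write $\partial_n=\partial/\partial U_n$ and
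$$\epsilon=\frac{\log N}N,\qquad\delta=\sqrt\epsilon,\qquad b(r,s)=\min(r,s)-rs.$$

## A. Proofs of Section 3

### A.1. Preliminary Results

**Lemma A1.** *Let $G$ and $A_1,\dots,A_N$ be Lipschitz functions of $(U,\theta)\in[0,1]^{N+1}$. Suppose that $A_n=0$ whenever $U_n\in\{0,1\}$ or $\theta\in\{0,1\}$. Then*
$$\mathbb E\sum_n\big(\partial_nA_n\,\partial_\theta G-\partial_\theta A_n\,\partial_nG\big)=0.\tag{A1}$$
*Consequently, (2) remains true if $\psi(U_n,\theta)$ is replaced by*
$$\tilde\psi_n=\psi(U_n,\theta)+D\,v_\theta(U_n,\theta)-v_r(U_n,\theta)\,\partial_\theta A_n,\qquad D=\sum_i\partial_iA_i.$$

*Proof.* If $G$ is smooth, integration by parts shows that both products in the $n$th term have expectation $-\mathbb E[A_n\partial_n\partial_\theta G]$. The general case follows by mollification and bounded convergence. Now take $G=u(X)$. Since $X$ has a density given $\theta$, almost surely $\partial_nG=a_nv_r(U_n,\theta)$ and $\partial_\theta G=\sum_na_nv_\theta(U_n,\theta)$. Adding (A1) to (2) gives the result. □

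Let $\mathbb F$ be the empirical measure of the $U_n$. Let $W_1<\dots<W_N$ be their order statistics and $W_0=0$, so that $Y_k=v(W_k,\theta)$.

**Lemma A2.** *There is an event $\mathcal G$, depending only on $U$ and of probability at least $1-N^{-10}$, on which the following hold for all intervals $\mathcal I\subset[0,1]$ and all $0\le k<l\le N$:*
$$\big|\mathbb F(\mathcal I)-|\mathcal I|\big|\le C\big(\sqrt{\epsilon|\mathcal I|}+\epsilon\big),\qquad\Big|W_l-W_k-\frac{l-k}N\Big|\le C\Big(\sqrt{\epsilon\tfrac{l-k}N}+\epsilon\Big).\tag{A2}$$
*On this event, for all $e\in[-1,1]^N$ and $\omega\in[0,1]$,*
$$\sum_n|e_n||U_n-\omega|\ge c_*\|e\|_1^2/N-CN\epsilon^2.\tag{A3}$$

*Proof.* Bernstein's inequality and a union bound give the first estimate for intervals with endpoints in $N^{-1}\mathbb Z$. Every other interval lies between two of these whose lengths differ by at most $2/N$. The second estimate follows by taking $\mathcal I=(W_k,W_l]$.

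By (A2), at most $C_1N(\ell+\epsilon)$ points lie within distance $\ell$ of $\omega$, for some constant $C_1$. If $\|e\|_1\ge4C_1N\epsilon$, take $\ell=\|e\|_1/(4C_1N)$. At least half of the mass of $|e|$ then lies farther than $\ell$ from $\omega$, which gives (A3). Otherwise, the right side of (A3) is negative for a large enough $C$. □

**Lemma A3.** *For $z\le\bar z$, the function $\kappa=1-m(\bar z)/m(z)$ takes values in $[0,1]$ and satisfies*
$$z\kappa-\kappa_z=z+m(\bar z),\qquad|\kappa_z|+|\kappa_{\bar z}|\le C(1+|z|),\qquad(\bar z-z)\big(|\kappa_z|+m(\bar z)\big)\le C(1+z^2).$$

*Proof.* Recall that $m'(x)=-m(x)(x+m(x))$, and that both $m(x)$ and $x+m(x)$ lie in $(0,1+|x|]$. With $\rho=m(\bar z)/m(z)\le1$, we have
$$\kappa_z=-\rho\,(z+m(z)),\qquad\kappa_{\bar z}=\rho\,(\bar z+m(\bar z)).$$
This gives the identity. The bounds follow once we show that $(1+|\bar z|)\rho\le C(1+|z|)$. This is clear if $\bar z\le|z|$. If $\bar z>|z|$, it follows from $\rho\le m(\bar z)/m(|z|)\le2e^{-(\bar z-|z|)^2/2}$. □

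We also record three consequences of (3). First, $\vartheta'\le\vartheta_N'\le2\vartheta'$. Second, since $m(-1)<2$, we have $0\le\vartheta_N-\vartheta\le\sigma$ on $[0,\bar t\,]$. Third, $\vartheta_N(0)-\theta_0$ is exponentially small in $N$.

### A.2. The Corrected Virtual Values

Let $d_k=Y_k-q_N(k/N)$ be the customer's gain from his $k$th product. Define
$$\hat s=\frac1N\sum_{k=1}^N\min\{1,d_k^+/\epsilon\},\qquad\hat\theta=\vartheta_N(\hat s),\qquad\omega=1-F_\theta\big(q_N(\hat s)\big).$$
These are Lipschitz proxies for the fraction purchased, the type that this purchase suggests, and the cutoff for $U_n$. Note that $\omega$ is a Lipschitz function of $(\hat s,\theta)$, uniformly in $N$. Also, $|\partial_n\hat s|\le C/(N\epsilon)=C/\log N$. Hence $U_n-\omega$ is strictly increasing in $U_n$, and $U_n\ne\omega$ almost surely.

For $\theta\in[\theta_0,\theta_1]$, evaluate the following at $(t(\theta),\theta)$:
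$$\beta=-\frac{v_\theta}{v_r},\qquad\gamma=\psi_\theta+\beta\psi_r,\qquad\eta=\frac\gamma{\beta v_\theta}.$$
Extend $\eta$ to a Lipschitz function on $[0,1]$ with $\eta(0)=0$, and with $\eta(1)=0$ if the market is saturated.

In a saturated market, set $\kappa=1$ and read $\sigma m(\bar z)$ below as zero. Otherwise, let $\kappa(\theta,\hat\theta)$ be the function of Lemma A3, evaluated at
$$z=\frac{\theta-\hat\theta}\sigma,\qquad\bar z=\frac{1-\hat\theta}\sigma.$$
It vanishes at $\theta=1$. In both cases, the functions
$$A_n=\frac1N\,\eta(\theta)\,\kappa(\theta,\hat\theta)\,b(U_n,\omega)$$
satisfy the conditions of Lemma A1. Let $\tilde\psi_n$ be the resulting virtual values. By Lemma A3, the partial derivatives $\kappa_\theta$ and $\kappa_{\hat\theta}$ are always $O(N)$. Since $|\partial_\theta\hat s|+\sum_n|\partial_n\hat s|\le C/\epsilon$, we have the crude bound $|\tilde\psi_n|\le CN$.

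**Lemma A4.** *Almost surely on $\mathcal G$, for every $n$,*
$$(2a_n^*-1)\,\tilde\psi_n\ge c_*|U_n-\omega|-C\epsilon.\tag{A4}$$
*The same holds if $a^*$ is replaced by the indicator of the products with $d_k>0$.*

*Proof.* By (A2), we have $|d_{k+1}-d_k|\le C\epsilon$ and
$$d_k=v(k/N,\theta)-v\big(k/N,\vartheta_N(k/N)\big)+O(\delta).\tag{A5}$$
For a large constant $C_2$, one of the following three cases therefore occurs.

**Case I** ($d_k<-C_2\epsilon$ for all $k$). The customer buys nothing. Since $W_1=O(\epsilon)$ and $q_N(1/N)=v(0,\theta_0)+O(\epsilon)$, the inequality for $k=1$ gives $\theta<\theta_0$. In a neighborhood of $(U,\theta)$ we thus have $\hat s=\omega=0$ and $A_n=0$. Hence $\tilde\psi_n=\psi(U_n,\theta)$, and (1) gives (A4).

**Case II** ($d_k>C_2\epsilon$ for all $k$). The customer buys everything, and the inequality for $k=N$ gives $\theta>\vartheta_N(1)$. The market is then saturated and $t(\theta)=1$. Locally, $\hat s=\omega=1$ and $A_n=0$. Again (1) gives (A4).

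**Case III** ($|d_{k_0}|\le C_2\epsilon$ for some $k_0$). We proceed in four steps.

*Step 1: Locating the purchase.* By (A5), $\theta=\vartheta_N(k_0/N)+O(\delta)$. We claim that, for all $k$,
$$\operatorname{sgn}(k_0-k)\,d_k\ge c_*|k-k_0|/N-C\epsilon.\tag{A6}$$
Let $\ell=(k-k_0)/N$. If $|\ell|$ exceeds a large multiple of $\delta$, then (A6) follows from (A5). Otherwise, the points $(W_k,\theta)$, $(W_{k_0},\theta)$ and $(s,\vartheta_N(s))$, for $s$ between $k_0/N$ and $k/N$, are within $O(\delta)$ of each other. Therefore,
$$d_k-d_{k_0}=v_r(W_{k_0},\theta)\,(W_k-W_{k_0}-\ell)-\int_{k_0/N}^{k/N}v_\theta\big(s,\vartheta_N(s)\big)\vartheta_N'(s)\,ds+O(\epsilon).$$
The first term is $O(\sqrt{\epsilon|\ell|}+\epsilon)$ by (A2), and the integrand is bounded below by a positive constant. This proves (A6).

By (A6), each of the following is within $O(N\epsilon)$ of $k_0$: every maximizer of $\sum_{i\le k}d_i$, the number $N\hat s$, and every $k$ with $0\le d_k\le\epsilon$. In particular, $q_N(\hat s)=v(W_{k_0},\theta)+O(\epsilon)$, so $\omega=W_{k_0}+O(\epsilon)$. Using (A2), we obtain
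$$\mathbb F[0,\omega]=\hat s+O(\epsilon),\qquad v(\omega,\theta)=v(\hat s,\hat\theta)+O(\epsilon).\tag{A7}$$
Moreover, both allocations in the lemma equal $1\{U_n<\omega\}$ unless $|U_n-\omega|=O(\epsilon)$. Finally, $\partial_n\hat s$ vanishes except for $O(N\epsilon)$ products, all with $U_n=\omega+O(\epsilon)$. Hence
$$|\partial_\theta\hat s|+\sum_n|\partial_n\hat s|=O(1).\tag{A8}$$

*Step 2: The original virtual value at the cutoff.* Let $t=t(\theta)$ and $\Delta=\theta-\hat\theta$, so that $\Delta=O(\delta)$. If $\theta\in[\theta_0,\theta_1]$, then $|\vartheta_N(t)-\theta|\le\sigma$. Otherwise, $\vartheta_N(t)$ lies between $\theta$ and $\hat\theta$. In either case $\hat s=t+O(\delta)$. Thus $(\omega,\theta)$ and $(\hat s,\hat\theta)$ are within $O(\delta)$ of $(t,\vartheta(t))$. In the rest of the proof, $\beta$, $\gamma$, $\eta$ and the derivatives of $v$ and $\psi$ are evaluated at this last point, unless an argument is shown.

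By (A7), $\omega-\hat s=\beta\Delta+O(\epsilon)$. A Taylor expansion, the identity $\vartheta'=-\psi_r/\psi_\theta$ and (3) give
$$\psi(\omega,\theta)=\psi_r\cdot(\omega-\hat s)+\psi_\theta\cdot\big(\theta-\vartheta(\hat s)\big)+O(\epsilon)=\gamma\Delta+\frac{\psi_\theta}2\,\sigma m(\bar z)+O(\epsilon).$$
In an unsaturated market, at $\theta=1$ we have $\psi_\theta=2v_\theta$ and $\psi_r=v_r$, so $\gamma=\psi_\theta/2$ there. Hence $\psi_\theta/2=\gamma+O(1-\theta)$. Since $1-\theta=\sigma(\bar z-z)$ and $z^2=O(\log N)$, Lemma A3 gives $(1-\theta)\sigma m(\bar z)=O(\epsilon)$. In both kinds of market, therefore,
$$\psi(\omega,\theta)=\gamma\big(\Delta+\sigma m(\bar z)\big)+O(\epsilon).\tag{A9}$$

*Step 3: The correction at the cutoff.* Let $\chi=\sum_n\partial_n\hat\theta$, which is $O(1)$ by (A8). Since $\hat\theta$ is a function of $X$ alone, Step 1 gives
$$\partial_\theta\hat\theta=\sum_n\frac{v_\theta(U_n,\theta)}{v_r(U_n,\theta)}\,\partial_n\hat\theta=-\beta\chi+O(\delta),\qquad\sum_nb(U_n,\omega)\,\partial_n\hat\theta=t(1-t)\chi+O(\delta).$$
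By Lemma A3, $\kappa_\theta$ and $\kappa_{\hat\theta}$ are $O(N\delta)$. By (A7),
$$\frac1N\sum_nb_r(U_n,\omega)=\mathbb F[0,\omega]-\omega=-\beta\Delta+O(\epsilon).$$
By (A8), the derivatives of $\omega$ and $\eta$ contribute only $O(1/N)$ to $D$ and to $\partial_\theta A_n$. Therefore,
$$D=-\eta\kappa\beta\Delta+\frac\eta N\,\kappa_{\hat\theta}\,t(1-t)\chi+O(\epsilon),$$
$$\partial_\theta A_n=B\,b(U_n,\omega)+O(\epsilon),\qquad\text{where }B=\frac\eta N\big(\kappa_\theta-\beta\chi\kappa_{\hat\theta}\big).$$
Both $D$ and $B$ are $O(\delta)$. It follows that $\tilde\psi_n=\Psi(U_n)+O(\epsilon)$, where
$$\Psi(r)=\psi(r,\theta)+D\,v_\theta(r,\theta)-B\,v_r(r,\theta)\,b(r,\omega).$$
At $r=\omega$, the terms containing $\chi$ cancel up to $O(\epsilon)$, because $v_\theta+\beta v_r=0$. Using $\eta\beta v_\theta=\gamma$, we are left with
$$\Psi(\omega)=\psi(\omega,\theta)-\gamma\Big[\kappa\Delta-\frac{t(1-t)}{N\beta^2}\,\kappa_\theta\Big]+O(\epsilon).$$
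In a saturated market, the bracket equals $\Delta$. Otherwise, $t(1-t)/(N\beta^2)=\sigma^2+O((1-\theta)/N)$, and by Lemma A3 the bracket equals
$$\sigma(z\kappa-\kappa_z)+O\big((\bar z-z)|\kappa_z|/N\big)=\Delta+\sigma m(\bar z)+O(\epsilon).$$
Comparing with (A9), we conclude that $\Psi(\omega)=O(\epsilon)$.

*Step 4: The other products.* For all $r\ne\omega$, we have
$$\frac{\psi(r,\theta)-\psi(\omega,\theta)}{r-\omega}\le-c_*.$$
For $r$ in a small fixed neighborhood of $t$, this follows from Assumption 1(ii). Elsewhere, it follows from (1) and $\psi(\omega,\theta)=O(\delta)$. The function $\Psi-\psi(\cdot,\theta)$ has Lipschitz constant $O(\delta)$, so $\Psi$ satisfies the same inequality with a smaller $c_*$. Hence
$$\operatorname{sgn}(\omega-U_n)\,\tilde\psi_n\ge c_*|U_n-\omega|-C\epsilon.$$
This is (A4) for the products whose allocation is $1\{U_n<\omega\}$. The remaining products have $|U_n-\omega|=O(\epsilon)$, and so $\tilde\psi_n=O(\epsilon)$. Thus (A4) holds for them too. □

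**Proof of Theorem 1.** By (A5), type $\theta=0$ has $d_k<0$ for all $k$ on $\mathcal G$. His expected surplus under $\mathcal P_N$ is therefore $O(N^{-9})$, while under $\mathcal M$ it is non-negative. Let $e=a-a^*$, and note that $a_n^*-a_n=|e_n|(2a_n^*-1)$. Lemma A1 gives
$$\pi(\mathcal P_N)-\pi(\mathcal M)\ge\mathbb E\sum_n|e_n|(2a_n^*-1)\tilde\psi_n-O(N^{-9}).$$
On $\mathcal G$, by (A3) and (A4), the sum is at least
$$c_*\|e\|_1^2/N-C\epsilon\|e\|_1-CN\epsilon^2.$$
The middle term can be absorbed into the other two by changing the constants. Off $\mathcal G$, both the sum and $\|e\|_1^2/N$ are $O(N^2)$, which contributes $O(N^{-8})$. Since $N\epsilon^2=\log^2N/N$, this proves (4). The other claims follow from (4) and Jensen's inequality. □

**Proof of Corollary 1.** The preceding proof did not use the convexity of $u$. It applies to every Lipschitz $u\ge0$ with $a=\nabla u\in[0,1]^N$, if profit is defined as $\mathbb E[\sum_na_n(X_n-c)-u(X)]$. For $u(X)=\sum_k(Y_k-p_k)^+$, this profit equals $\sum_k(p_k-c)\mathbb P(Y_k\ge p_k)$. Maximizing over the $p_k$ shows that the sum in the corollary is at most $\pi(\mathcal P_N)+CN\epsilon^2$.

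For the reverse inequality, take $p_k=q_N(k/N)$. Then $\nabla u$ indicates the products with $d_k>0$. By the last sentence of Lemma A4, this $u$ can play the role of $\mathcal P_N$ in the proof of Theorem 1. Its profit is thus at least $\mathrm{OPT}_N-CN\epsilon^2$. □

## B. Proofs of Section 4

In a saturated market, the constants of Appendix A depend only on upper bounds for $v$ and its first three derivatives, on $c$, and on the margins in the strict inequalities of Assumption 1. Hence Assumption 1 and Theorem 1 hold, with common constants, throughout a $C^3$ neighborhood of $v$.

**Proof of Theorem 2.** Write $v^\lambda=v+\lambda h$ and take $\lambda$ small.

*Step 1: The prices.* For $s\in[0,1]$ and $q$ near $v(s,\vartheta(s))$, let $\Theta(s,q,\zeta)\in(0,1)$ solve $v^\lambda(s,\Theta,\zeta)=q$. Consider the first-order condition
$$\int_{[0,1]^d}\Big[\frac{q-c}{v^\lambda_\theta(s,\Theta,\zeta)}-(1-\Theta)\Big]d\zeta=0.\tag{B1}$$
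At $\lambda=0$, the left side equals $\psi/v_\theta$ evaluated at $(s,\Theta)$. It vanishes at $q=v(s,\vartheta(s))$, where its derivative in $q$ is $\psi_\theta/v_\theta^2>0$. The implicit function theorem gives a solution $q^\lambda(s)$ that is smooth in $(s,\lambda)$.

For $\tau\in[\theta_0,\theta_1]$ and $s=t(\tau)$, let $T(\tau,\zeta)=\Theta(s,q^\lambda(s),\zeta)$, and let $E(\tau,\zeta)$ be the integrand of (B1) at $q=q^\lambda(s)$. Both $T-\tau$ and $E$ vanish at $\lambda=0$. Extend them in $\tau$ to smooth functions supported in a fixed compact subset of $(0,1)$, using a continuous linear extension operator (Seeley 1964) and a cutoff. By linearity, $\int E\,d\zeta=0$ for every $\tau$. For small $\lambda$, each $T(\cdot,\zeta)$ is an increasing diffeomorphism of $[0,1]$. If we write $\theta=T(\tau,\zeta)$, then $(\tau,\zeta)$ has density $T_\tau$.

*Step 2: Dividing the market.* Let $E_i$ be the average of $E$ over $\zeta_{i+1},\dots,\zeta_d$, so that $E_0=0$ and $E_d=E$. The vector field $V$ with components $V_i=\int_0^{\zeta_i}(E_i-E_{i-1})\,d\zeta_i$ is tangent to the faces of the cube and satisfies $\operatorname{div}_\zeta V=E$.

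Let $\Lambda=1-T+E$, which is positive for $\tau<1$ when $\lambda$ is small. Let $Z(\tau,\xi)$ solve
$$\partial_\tau Z=-(V_\tau/\Lambda)(\tau,Z),\qquad Z(0,\xi)=\xi,$$
where the right side is zero near $\tau=1$. Each $Z(\tau,\cdot)$ is a diffeomorphism of the cube. Let $\mathcal J$ be its Jacobian. If we write $\zeta=Z(\tau,\xi)$, then $(\tau,\xi)$ has density $T_\tau\mathcal J$. By Liouville's formula, along each trajectory,
$$\frac d{d\tau}(\Lambda\mathcal J)=(\Lambda_\tau-\operatorname{div}_\zeta V_\tau)\,\mathcal J=-T_\tau\mathcal J.$$
Hence $\tilde\theta=1-\Lambda\mathcal J$ increases from $0$ to $1$, and its derivative is the density of $(\tau,\xi)$. It follows that $(\tilde\theta,\xi)$ is uniform on $[0,1]^{1+d}$.

*Step 3: Each part has the same prices.* Given $\xi$, we have a market as in Section 3, with type $\tilde\theta$ and valuation function $v^\xi(r,\tilde\theta)=v^\lambda(r,T(\tau,Z),Z)$. As $\lambda\to0$, $v^\xi$ converges to $v$ in $C^3$, uniformly in $\xi$. For small $\lambda$, Theorem 1 thus applies to all of these markets with common constants.

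Fix $\tau\in[\theta_0,\theta_1]$ and $s=t(\tau)$. The value $v^\lambda(s,T(\tau,\zeta),\zeta)=q^\lambda(s)$ does not depend on $\zeta$. The motion of $Z$ therefore does not contribute to the derivative of $v^\xi(s,\cdot)$ at this point, and
$$(1-\tilde\theta)\,\partial_{\tilde\theta}v^\xi(s,\tilde\theta)=\Lambda\mathcal J\,\frac{v^\lambda_\theta T_\tau}{T_\tau\mathcal J}=\Lambda v^\lambda_\theta=q^\lambda(s)-c.$$
So the virtual value of market $\xi$ vanishes at $(s,\tilde\theta)$, and its marginal price at $s$ is $q^\lambda(s)$, whatever $\xi$ is. Applying (4) given $\xi$ and averaging over $\xi$ completes the proof. □

## C. Proofs of Section 5

Let $\mathbb F_j$ be the empirical measure of the $U_n$ in cluster $j$, and let $\mathcal G$ now be the event that Lemma A2 holds in every cluster. We write $n\in j$ if product $n$ is in cluster $j$. For a given mechanism, define
$$e_n=a_n-1\{U_n\le t_j(\theta)\}\quad(n\in j),\qquad M_j=\frac1{\sqrt N}\sum_{n\in j}e_n,\qquad L=\sum_j\sum_{n\in j}|e_n||\psi_j(U_n,\theta)|.$$
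By (2),
$$N\Pi-\pi(\mathcal M)=\mathbb EL+\mathbb E[u(X)\mid\theta=0].\tag{C1}$$
For an active cluster $l$, define $\xi_l$ by
$$N_l\big(\mathbb F_l[0,t_l]-t_l\big)=\sqrt Nf_l\,\xi_l.$$
Given $\theta$, these variables are independent and centered, with variances $\nu_l$. We write $\mathbb E_\theta$ for expectation given $\theta$. The points $\theta_{0j}$ and $\theta_{1j}$ divide $(0,1)$ into finitely many open intervals, which we call *regimes*. The set of active clusters is constant on each regime.

### C.1. A Bound for All Mechanisms

**Lemma C1.** *For every sequence of mechanisms, $\liminf_N\mathbb EL\ge\Gamma$.*

*Proof.* We may pass to a subsequence along which $\mathbb EL$ converges to a finite limit inferior. By (1) and (A3), $\mathbb E\|e\|_1^2=O(N)$, and hence $\mathbb EM_j^2=O(1)$. Let $\bar M_j$ equal $M_j$ on $\mathcal G\cap\{|M_j|\le N^{1/4}\}$, and zero elsewhere.

*Step 1: The objective.* Let cluster $j$ be active. On one side of $t_j$, the weights $|e_n|\le1$ sum to at least $\sqrt N|\bar M_j|$. On $\mathcal G$, the $i$th nearest point on that side is at distance at least $i/N_j-C(\sqrt{\epsilon i/N}+\epsilon)$ from $t_j$. By (1) and a Taylor expansion,
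$$|\psi_j(r,\theta)|\ge(1-o(1))\,\alpha_jw_j\min\{|r-t_j|,N^{-1/4}\}.$$
Summing over $i\le\sqrt N|\bar M_j|$ shows that cluster $j$ contributes at least $\frac12w_j\bar M_j^2-o(1)(1+\bar M_j^2)$ to $L$, uniformly in $\theta$.

For active $j$ and $l$, let $Q^N_{jl}(\theta)=\mathbb E_\theta[\bar M_j\xi_l]/\nu_l$. Bessel's inequality gives
$$\mathbb EL\ge\frac12\int\sum_{j,l}w_j\nu_l\,(Q^N_{jl})^2\,d\theta-o(1).$$
Along a further subsequence, $Q^N$ converges weakly in this weighted $L^2$ space to some $Q$. By weak lower semicontinuity, it suffices to show that $S=\operatorname{diag}(f)+Q$ is feasible in (5) for almost every $\theta$.

*Step 2: An approximation.* Fix a compact subinterval of a regime and an active cluster $l$. Let $g(r,\theta)$ be bounded and uniformly Lipschitz in $r$. For active $j$, we claim that
$$\frac1{\sqrt N}\,\mathbb E_\theta\Big[\xi_l\sum_{n\in j}e_ng(U_n,\theta)\Big]=g(t_j,\theta)\,\nu_lQ^N_{jl}+o(1)\quad\text{in }L^1(d\theta),\tag{C2}$$
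and that the left side is $o(1)$ for inactive $j$.

The complement of $\mathcal G$ is negligible, and $|\xi_l|\le C\sqrt{\log N}$ on $\mathcal G$. By (1), replacing $g(U_n,\theta)$ by $g(t_j,\theta)$ costs at most $C\delta\,\mathbb EL$. Replacing $M_j$ by $\bar M_j$ costs at most $CN^{-1/4}\sqrt{\log N}\,\mathbb EM_j^2$. For inactive $j$, $|\psi_j|$ is bounded away from zero, so the whole term is at most $C\delta\,\mathbb EL$. This proves the claim.

*Step 3: The linear constraint.* Let $p_j(\theta)=v_j(t_j(\theta),\theta)$ and $u^\theta(x)=\sum_j\sum_{n\in j}(x_n-p_j(\theta))^+$. Apply (A1) with $G=u(X)-u^\theta(X)$. Take $A_n=N^{-1}\eta(\theta)b(U_n,t_l(\theta))$ for $n\in l$ and $A_n=0$ otherwise, where $\eta$ is now any smooth function supported in the subinterval. We have
$$\sum_n\partial_nA_n=\frac{\eta f_l\xi_l}{\sqrt N},\qquad\partial_\theta G=\sum_j\Big(\sum_{n\in j}e_n\,\partial_\theta v_j(U_n,\theta)+p_j'N_j\mathbb F_j[0,t_j]\Big).$$
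Also, $|\partial_nG|\le C|e_n|$, so $\mathbb E\sum_n|\partial_\theta A_n\,\partial_nG|=O(\mathbb E\|e\|_1/N)\to0$. Using (C2) and passing to the limit, we obtain
$$\int\eta f_l\nu_l\Big(\sum_jI_jQ_{jl}+f_lp_l'\Big)d\theta=0.$$
Since $f_lp_l'=f_lI_l-y_l'$, this says that $S^\top I=y'$ almost everywhere.

*Step 4: Symmetry and positivity.* Fix $\theta$. For active $j$, let $g_j(r)=|\partial_rv_j(r,\theta)|\,b(r,t_j)$, so that $g_j(t_j)=f_j\nu_j$. Define
$$\mathcal H_{jl}(u)=\frac{f_l}{\sqrt N}\,\mathbb E_\theta\Big[\xi_l\sum_{n\in j}a_ng_j(U_n)\Big]+\frac{1\{j=l\}}N\,\mathbb E_\theta\sum_{n\in j}a_n\,b(U_n,t_j)\,g_j'(U_n).$$
Note that $\sqrt Nf_l\xi_l=\sum_{i\in l}b_r(U_i,t_l)$. If $u$ is smooth, integration by parts in each $U_i$ therefore gives
$$\mathcal H_{jl}(u)=\frac1N\,\mathbb E_\theta\sum_{n\in j}\sum_{i\in l}\frac{\partial^2u}{\partial x_n\partial x_i}(X)\,g_j(U_n)\,g_l(U_i).$$
By mollification, $\mathcal H(u)$ is symmetric and positive semidefinite for every convex Lipschitz $u$.

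A direct calculation shows that $\mathcal H(u^\theta)$ is diagonal, with entries $\alpha_jb(t_j,t_j)g_j(t_j)=f_jg_j(t_j)^2$. Applying (C2) to $\mathcal H(u)-\mathcal H(u^\theta)$ gives
$$\mathcal H_{jl}(u)=g_j(t_j)\,g_l(t_l)\big(f_j1\{j=l\}+Q^N_{jl}\big)+o(1)\quad\text{in }L^1(d\theta).$$
Symmetry and positive semidefiniteness are preserved under weak limits. Since $g_j(t_j)>0$, we conclude that $S=S^\top\succeq0$ almost everywhere. □

### C.2. Price Lists That Attain the Bound

Call a feasible matrix function $S(\theta)$ *admissible* if, on each regime, it is continuous, positive definite, and equal to $S^0$ near the endpoints. Let $\Gamma[S]$ be the integral of its objective value in (5).

The infimum of $\Gamma[S]$ over admissible $S$ is $\Gamma$. To see this, note that by the Cauchy–Schwarz inequality the feasible matrices are exactly those of the form
$$\frac{y'y'^\top}{I\cdot y'}+\tilde S,\qquad\tilde S=\tilde S^\top\succeq0,\quad\tilde SI=0.$$
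The minimizer in (5) is unique, measurable, and locally bounded on each regime. On a large compact subinterval, mollify its component $\tilde S$, and multiply on both sides by the orthogonal projection onto $I(\theta)^\perp$. This gives continuous feasible approximations in $L^2$. Finally, take a convex combination with $S^0$, using a continuous weight on $S^0$ that is small and positive on most of the regime and equals one near its endpoints. The objective is convex and is bounded at $S^0$, so the claim follows.

**Lemma C2.** *For every admissible $S$, there are price lists $\mathcal P_N(k_1,\dots,k_J)$ that earn $N\Pi-\Gamma[S]+o(1)$.*

*Proof.* Constants in this proof may depend on $S$.

*Step 1: The price list.* For $x\in\prod_j[0,\alpha_j\bar t_j]$, which now denotes a vector of normalized sizes, let
$$P^0(x)=\sum_j\alpha_j\int_0^{x_j/\alpha_j}q_j(s)\,ds,\qquad R_\theta(x)=\sum_j\alpha_j\int_{t_j(\theta)}^{x_j/\alpha_j}\big(q_j(s)-v_j(s,\theta)\big)\,ds.$$
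Thus $R_\theta(x)$ is the limiting regret of type $\theta$ from choosing $x$ under $P^0$. Let $d=x-y(\theta)$, and let $\operatorname{dist}_j$ be the distance from $\theta$ to $[\theta_{0j},\theta_{1j}]$. The integrand in $R_\theta$ is comparable to $\vartheta_j(s)-\theta$, so
$$R_\theta(x)\ge c_*\sum_j\big(d_j^2+\operatorname{dist}_j|d_j|\big).\tag{C3}$$
In the active coordinates, the Hessian of $R_\theta$ at $y(\theta)$ is $(S^0)^{-1}$.

On a regime with an active cluster $j_0$, let $H=S^{-1}-(S^0)^{-1}$, padded with zeros in the inactive coordinates. This function is continuous and compactly supported, and $Hy'=I-I=0$. Define
$$\tau(x)=\vartheta_{j_0}(x_{j_0}/\alpha_{j_0}),\qquad\tilde x=x-y(\tau(x)),\qquad\Xi(x)=\tfrac12\,\varphi(|\tilde x|/\rho_1)\,\tilde x^\top H(\tau(x))\,\tilde x.$$
Here $\varphi$ is a continuous cutoff with values in $[0,1]$, equal to one on $[0,1/2]$ and to zero beyond $1$. Since $y$ is monotone, the functions $\Xi$ of different regimes have disjoint supports when $\rho_1$ is small. We also write $\Xi$ for their sum.

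We claim that, for small $\rho_1$ and all $\theta$,
$$c_*R_\theta\le R_\theta+\Xi\le CR_\theta.\tag{C4}$$
Let $\Xi(x)\ne0$ and $\tau=\tau(x)$, and fix a small $\rho_0>0$. Suppose first that $|\theta-\tau|\le\rho_0$. Then $\theta$ is in the same regime as $\tau$, and coordinate $j_0$ shows that $|\theta-\tau|\le C|d|$. Hence $\tilde x=d-y'(\tau)(\tau-\theta)+O(|d|^2)$, and so
$$\tilde x^\top H(\tau)\tilde x=d^\top H(\tau)d+O(|d|^3).$$
In the active coordinates, $H\succeq-(1-c_*)(S^0)^{-1}$. It follows that $\Xi\ge-(1-c_*)R_\theta-O(|d|^3)$ and $|\Xi|\le C|d|^2$. Since $|d|\le C(\rho_0+\rho_1)$, (C3) gives (C4). Suppose next that $|\theta-\tau|>\rho_0$. If $\rho_1$ is small relative to $\rho_0$, then $R_\theta(x)\ge c_*\rho_0^2$ while $|\Xi(x)|\le C\rho_1^2$. This proves (C4).

We offer the sizes $k$ with $k_j\le N_j\bar t_j$ at the prices $\mathcal P_N(k)=N(P^0+\Xi)(k/N)$. Note that $\mathcal P_N(0)=0$.

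*Step 2: A uniform bound.* Up to a term that does not depend on $k$, the customer's surplus is
$$-N(R_\theta+\Xi)(k/N)+\sum_j\mathcal E_j(k_j),\qquad\mathcal E_j(k)=\sum_{i\le k}v_j(W_{j,i},\theta)-N_j\int_0^{k/N_j}v_j(r,\theta)\,dr.\tag{C5}$$
Let $\Omega=1+\sqrt N\max_j\sup_r|\mathbb F_j[0,r]-r|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all moments of $\Omega$ are bounded in $N$. The increments of $\mathcal E_j$ are at most $C\Omega/\sqrt N$ in absolute value.

Let $K$ be the customer's choice and $d=K/N-y(\theta)$. The alternative $\lfloor Ny(\theta)\rfloor$ has $NR_\theta=O(1/N)$, since no rounding occurs in coordinates with $\operatorname{dist}_j>0$. Comparing the two choices and using (C4), we get $NR_\theta(K/N)\le C\Omega(\sqrt N|d|+1)$. By (C3),
$$|d|\le C\Omega/\sqrt N,\qquad N\sum_j\operatorname{dist}_j|d_j|\le C\Omega^2.$$
Hence cluster $j$ has at most $C\Omega\sqrt N$ products with $e_n\ne0$, and exactly $N|d_j|$ if $\operatorname{dist}_j>0$. Each of them has $|\psi_j|\le C(\operatorname{dist}_j+\Omega/\sqrt N)$. Thus $L\le C\Omega^2$, and $L$ is uniformly integrable.

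*Step 3: The limit.* Fix $\theta$ in a regime, or $\theta=0$. On $\mathcal G$ we have $|d|=O(\delta)$. Near $y(\theta)$, $\Xi$ does not depend on the inactive coordinates. In these coordinates $R_\theta$ has slope bounded away from zero, while the increments of $\mathcal E_j$ are $O(\delta)$. For large $N$, therefore, $K_j=Ny_j(\theta)$ on $\mathcal G$ for every inactive cluster. In particular, the last term of (C1) is $o(1)$.

In the active coordinates, write $k=Ny(\theta)+\sqrt Nz$. By (A2), for bounded $z$ the increments of $\mathcal E_j$ are $\xi_j/\sqrt N+O(\delta^{3/2})$ on $\mathcal G$. Up to a constant, (C5) thus equals
$$z\cdot\xi-\tfrac12z^\top S(\theta)^{-1}z+o_P(1),$$
uniformly on bounded sets. The maximizer is tight by Step 2, so it equals $S\xi+o_P(1)$. Consequently,
$$M=(S-\operatorname{diag}(f))\,\xi+o_P(1).$$
The products of cluster $j$ with $e_n\ne0$ are the $\sqrt N|M_j|$ nearest ones on one side of $t_j$. By (A2), $L=\frac12\sum_jw_jM_j^2+o_P(1)$, where the sum is over the active clusters. Uniform integrability gives $\mathbb EL\to\Gamma[S]$, and (C1) completes the proof. □

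**Proof of Theorem 3.** Lemma C1 and (C1) give $\mathrm{OPT}_N\le N\Pi-\Gamma+o(1)$. Lemma C2, applied to admissible matrices with $\Gamma[S]\to\Gamma$, and a diagonal argument give price lists that earn $N\Pi-\Gamma-o(1)$. This proves the first two claims.

If prices are additive across clusters, the problem splits into $J$ problems with one cluster each. With one cluster, $y_j'/I_j$ is the only feasible point of (5). The first part of the theorem therefore gives the value $N\Pi-\Gamma^0+o(1)$.

Finally, note that
$$S^0_{jj}-f_j=-f_j\,q_j'(t_j)\,t_j'/I_j.$$
Suppose that this is positive for two active clusters $j$ and $l$ at some type, and hence on an interval of types. Let $z$ have entries $z_j=1/I_j$ and $z_l=-1/I_l$, and zeros elsewhere. For small $\rho>0$, the matrix $S^0-\rho zz^\top$ is feasible. It lowers the diagonal terms of the objective at first order in $\rho$, and raises the off-diagonal terms only at second order. Hence $\Gamma<\Gamma^0$. □
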